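\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}

\begin{document}
\title[A serial compensation scheme]{A serial compensation scheme and the best nonlinear piece rate for producers with a common technology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A manager divides a fixed budget among $N$ agents with production costs $c_i\varphi(x_i)$ and wants a large total output. The manager knows the convex function $\varphi$ but not the coefficients $c_i$. For power costs and many small agents, the proportional scheme is known to reproduce the best \emph{linear} piece rate. We construct a counterpart for the best \emph{nonlinear} piece rate. This \emph{serial} scheme is explicit and symmetric, uses only the observed outputs, and never exceeds the budget. It has pure Nash equilibria. Each of them yields at least the output $s^\circ$ of the best common tariff, less the largest individual output under that tariff, less an arbitrarily small constant. Similar additive bounds hold for mixed equilibria and, for i.i.d.\ private coefficients in a compact interval, against the optimal Bayesian mechanism. If $\varphi$ has bounded elasticity and the agents are small, then no symmetric monotone contest yields more than $(1+o(1))s^\circ$, even if it is designed for the given $c_i$. For small agents with costs $c_ix^\alpha$, $\alpha>1$, the proportional scheme asymptotically attains $s^\circ$ if and only if the sizes of the agents obey an asymptotic form of Zipf's law.
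\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Suppose that a manager has a budget $M$ with which to reward $N$ producers (agents), and cares only about their total output. Agent $i$ chooses an output $x_i\ge0$ and bears the cost $c_i\varphi(x_i)$. The function $\varphi$ describes a common technology and is known to the manager. The coefficient $c_i$ reflects local input prices and is not.

Rokhlin and Usov \cite{RU} compared three schemes: the normative one, which dictates outputs and refunds costs, the best linear piece rate, and the proportional scheme, which pays $Mx_i/(x_1+\dots+x_N)$. Denote the resulting total outputs by $s^*$, $\hat s$ and $\overline s$. For $\varphi(x)=x^\alpha$, $\alpha>1$, and many small agents they proved that $\overline s\sim\hat s=\alpha^{-1/\alpha}s^*$. So the proportional scheme finds the best linear piece rate without being told the coefficients.

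A piece rate need not be linear, however. An informed manager who must treat the agents alike can announce any common tariff $T(x_i)$. The output $s^\circ$ of the best tariff lies between $\hat s$ and $s^*$, and equals $s^*$ for identical agents. We ask: \emph{is there a sharing rule that finds the best nonlinear piece rate without being told the coefficients?}

We show that there is. For power costs the idea is as follows. Take the proportional share of agent $j$, spread it uniformly over the interval $[0,\varphi(x_j)]$ of effort levels, and divide each slice equally among all agents who reached that level. After two small corrections this becomes our \emph{serial compensation scheme}. Every pure equilibrium of it yields at least
$$s^\circ-x_1^\circ-N\delta,$$
where $x_1^\circ$ is the largest individual output under the best tariff and $\delta>0$ is a parameter that the manager may take as small as desired. This holds for all $N\ge2$, all positive coefficients, and every smooth increasing convex $\varphi$.

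Equal division of successive layers comes from the airport rule \cite{LO} and serial cost sharing \cite{MS}. Offering each agent terms computed from the others is the idea of yardstick competition \cite{Shl} and of pricing with unknown demand \cite{Seg}. The benchmark $s^\circ$ is the value of a classical screening problem \cite{MR,Wil}, studied for budgeted rewards and a known type distribution in \cite{CTWXY}. It is also an envy-free benchmark in the sense of \cite{DHY}. Discounting the top agent is customary in prior-free auctions \cite{GHKSW}.

The closest result we know is that of Rubinstein and Zhao \cite{RZ}. For small sellers with linear costs and known capacities, their randomized truthful mechanism obtains on every instance a fraction $1-o(1)$ of the value of the best uniform mechanism. It collects cost reports and assigns quantities. Implementation of the optimal auction by an ignorant seller \cite{CR} also relies on messages. The serial scheme is deterministic, uses no messages, covers convex costs, and has an explicit additive loss. In exchange, it relies on Nash equilibrium rather than on dominant strategies. Cost-oblivious rules without messages were recently studied in \cite{ABL}. For small agents with binary participation, the best worst-case ratio of the normative output to the pure equilibrium output of a deterministic rule is shown there to be $2$. Our guarantee instead follows the given instance. Optimal contests for a designer who knows the costs or their distribution are studied, among other places, in \cite{LLN}, and for large populations in \cite{OS,VB}.

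Section \ref{sec:2} describes tariffs, contests and the serial scheme. In Section \ref{sec:3} we prove the above bound (Theorem \ref{th:1}) and extend it, with a larger constant, to mixed equilibria and to i.i.d.\ private coefficients in a compact interval (Theorem \ref{th:2}). For $\varphi$ of bounded elasticity we bound, in terms of $s^\circ$, the output in any equilibrium of any symmetric monotone contest (Theorem \ref{th:3}). Section \ref{sec:4} deals with many small agents. Under the same elasticity condition, the worst equilibrium of the serial scheme is then asymptotically at least as good as the best equilibrium of the best such contest (Theorem \ref{th:4}). For power costs we find exactly when the proportional scheme shares this property (Theorem \ref{th:5}). We also show that a lower bound $\beta>1$ on the exponent is enough for the pure equilibria of the serial scheme to do asymptotically no worse than the proportional scheme (Theorem \ref{th:6}).

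\section{Tariffs, contests and the serial scheme}\label{sec:2}

Throughout, $N\ge2$, $M>0$, and $\varphi:\mathbb R_+\to\mathbb R_+$ is convex and continuously differentiable, with $\varphi(0)=0$ and $\varphi'(x)>0$ for $x>0$. We call $y=\varphi(x)$ the \emph{effort}. The inverse $f=\varphi^{-1}$ is concave. Unless stated otherwise, $0<c_1\le\dots\le c_N$. The quantity
$$X=f(M/c_1)$$
is the output that the whole budget buys from the cheapest agent. If rewards lie in $[0,M]$, then no best response exceeds $X$. We write $I\{\cdot\}$ for an indicator and $a\wedge b=\min\{a,b\}$.

(i) \emph{Nonlinear piece rates}. The manager announces a tariff $T\ge0$, and agent $i$ maximizes $T(x)-c_i\varphi(x)$. Ties are resolved in favour of the manager. We recall the standard computation of the best output (cf.\ \cite{MR,DHY,CTWXY}).

Adding the optimality conditions of two agents shows that the cheaper one produces no less. So we may assume that $x_1\ge\dots\ge x_N\ge x_{N+1}:=0$. Multiplying the inequalities
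$$T(x_k)-T(x_{k+1})\ge c_k(\varphi(x_k)-\varphi(x_{k+1}))$$
by $k$ and summing, we see that the total reward is at least
\begin{equation}\label{eq:P}
P(x)=\sum_{k=1}^Nkc_k(\varphi(x_k)-\varphi(x_{k+1}))=\int_0^\infty k(t)c_{k(t)}\varphi'(t)\,dt,
\end{equation}
where $k(t)=\#\{j:x_j>t\}$ and $c_0=0$. Conversely, given a non-increasing vector $x$, put
\begin{equation}\label{eq:T}
T(t)=\int_0^tc_{k(r)}\varphi'(r)\,dr.
\end{equation}
We have $c_{k(r)}\ge c_j$ for $r<x_j$ and $c_{k(r)}\le c_j$ for $r\ge x_j$. Hence $x_j$ is optimal for agent $j$, and the total reward equals $P(x)$. Thus the best tariff yields
\begin{equation}\label{eq:s0}
s^\circ=s^\circ(M)=\max\Big\{\sum_{k=1}^Nx_k:\ x_1\ge\dots\ge x_N\ge0,\ P(x)\le M\Big\}.
\end{equation}
Let $x^\circ$ be a maximizer. Since $P(x)\ge c_1\varphi(x_1)$ and $(X,0,\dots,0)$ is feasible, $x_1^\circ\le X\le s^\circ$. In terms of efforts, (\ref{eq:s0}) has a concave objective and linear constraints. So $s^\circ(\cdot)$ is concave. It is also strictly increasing, and $s^\circ(0)=0$.

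(ii) \emph{Contests}. By a \emph{symmetric monotone contest}, or simply a contest, we mean a Borel reward rule $\Phi:\mathbb R_+^N\to\mathbb R_+^N$ such that
\begin{itemize}
\item[(C1)] permuting the outputs permutes the rewards in the same way;
\item[(C2)] $\Phi_j$ is non-increasing in $x_i$ for $i\ne j$;
\item[(C3)] $\sum_j\Phi_j$ is non-decreasing in every $x_i$ and does not exceed $M$.
\end{itemize}
Examples are the proportional scheme, symmetric Tullock contests with any positive exponent, and rank-order tournaments with non-increasing prizes and equal splitting at ties.

The rule $\Phi$ may depend on the coefficients. For instance, take the tariff (\ref{eq:T}) for $x=x^\circ$ and put
\begin{equation}\label{eq:tailor}
\Phi_i(x)=\frac{M\,T(x_i)}{\max\{M,\sum_jT(x_j)\}}.
\end{equation}
This is a contest. It pays $T(x_i^\circ)$ at $x^\circ$ and never pays more than $T(x_i)$, so $x^\circ$ is a Nash equilibrium.

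We will need one property of contests. If $B$ is a set of agents with $x_j\le t$ for all $j\in B$, then for every agent $i$
\begin{equation}\label{eq:imitate}
\Phi_i(t,x_{-i})\ge\frac1{|B|+1}\sum_{j\in B}\Phi_j(x).
\end{equation}
To see this, note first that $\Phi_i$ is non-decreasing in $x_i$, by (C2) and (C3). If $x_i\ge x_j$, then lowering $x_i$ to $x_j$ does not raise $\Phi_i$, does not lower $\Phi_j$, and makes them equal. So a larger output always earns at least as much as a smaller one. Now replace $x_i$ by $t$. If $x_i>t$, then $i\notin B$ and no reward in $B$ falls. If $x_i\le t$, then the total reward does not fall and no reward outside $B\cup\{i\}$ rises. In both cases the group $B\cup\{i\}$ ends up with at least $\sum_{j\in B}\Phi_j(x)$, and agent $i$ has the largest output in it. This gives (\ref{eq:imitate}).

(iii) \emph{Serial compensation scheme}. Fix $\delta>0$. Given the outputs, put
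$$w_j=x_j+\delta,\qquad z_j=\varphi(w_j),\qquad g_j=f'(z_j)=\frac1{\varphi'(w_j)},\qquad d_j=g_jz_j,\qquad D=\sum_{j=1}^Nd_j.$$
Agent $i$ receives
\begin{equation}\label{eq:serial}
\Psi_i(x)=\int_0^{\varphi(x_i)}\tau_i(u)\,du,\qquad
\tau_i(u)=\frac M{D-d_i}\cdot\frac{\sum_{j\ne i}g_jI\{z_j>u\}}{1+\sum_{j\ne i}I\{z_j>u\}}.
\end{equation}
Roughly speaking, the wage for effort at level $u$ is proportional to the average marginal product of those who work beyond $u$. The rule is symmetric and does not involve the $c_i$. It is continuous by dominated convergence. The wage $\tau_i$ does not depend on $x_i$.

\section{Total production for a fixed number of producers}\label{sec:3}

We begin with pure equilibria.

\begin{theorem}\label{th:1}
The serial scheme satisfies $\sum_i\Psi_i(x)\le M$ for all $x\ge0$. The game with the payoffs $\Psi_i(x)-c_i\varphi(x_i)$ has a pure Nash equilibrium, and every such equilibrium $x$ satisfies
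\begin{equation}\label{eq:main}
\sum_{i=1}^Nx_i\ge s^\circ-x_1^\circ-N\delta.
\end{equation}
\end{theorem}

\begin{proof}
(i) \emph{Budget}. For $0\le y\le\max_jz_j$ put
$$W(y)=\int_0^y\frac{du}{\#\{j:z_j>u\}},\qquad p_{ij}=g_jW(z_i\wedge z_j).$$
Each level $u<z_j$ is counted in $\sum_iW(z_i\wedge z_j)$ once for every $i$ with $z_i>u$. Hence $\sum_ip_{ij}=g_jz_j=d_j$. The function $W$ is convex and $W(0)=0$, so
$$\frac{p_{ij}}{d_j}\le\frac{W(z_i\wedge z_j)}{z_i\wedge z_j}\le\frac{W(z_i)}{z_i}=\frac{p_{ii}}{d_i}.$$
For $u<z_i$ the last denominator in (\ref{eq:serial}) equals $\#\{j:z_j>u\}$. Therefore
\begin{equation}\label{eq:budget}
\Psi_i(x)\le\int_0^{z_i}\tau_i(u)\,du=M\frac{\sum_{j\ne i}p_{ij}}{\sum_{j\ne i}d_j}\le\frac MD\sum_{j=1}^Np_{ij}.
\end{equation}
The right-hand sides sum to $M$.

(ii) \emph{Existence}. If $0<b_1\le b_2\le\dots$, then
\begin{equation}\label{eq:avg}
\frac{b_1+\dots+b_m}{m+1}=\frac{b_1+\dots+b_m}m\cdot\frac m{m+1}\quad\text{is non-decreasing in }m.
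\end{equation}
A larger $z_j$ has a smaller or equal $g_j$. By (\ref{eq:avg}), the right-continuous step function $\tau_i$ is non-increasing. So the payoff of agent $i$ is concave in his own effort and continuous in all efforts. The game with the effort sets $[0,M/c_i]$ therefore has a pure equilibrium, by the Debreu--Fan--Glicksberg theorem \cite{Gli}. Larger efforts give negative payoffs, so this is also an equilibrium of the unrestricted game.

(iii) \emph{Output}. In an equilibrium the right derivative of each payoff with respect to effort is non-positive:
$$\tau_i(\varphi(x_i))\le c_i.$$
Arrange the $z_j$ as $z_{(1)}\ge\dots\ge z_{(N)}$. The corresponding $g_{(j)}$ are non-decreasing. Put $G_m=g_{(1)}+\dots+g_{(m)}$ and $G_0=0$. Suppose that at least $k-1$ other agents produce no less than agent $i$. Since $\delta>0$, the number $m$ of agents $j\ne i$ with $z_j>\varphi(x_i)$ is then at least $k-1$. Their $g_j$ sum to at least $G_m$, and (\ref{eq:avg}) gives
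\begin{equation}\label{eq:wage}
\tau_i(\varphi(x_i))\ge\frac MD\frac{G_m}{m+1}\ge\frac MD\frac{G_{k-1}}k.
\end{equation}
Apply this to an agent $i$ with the smallest output among $1,\dots,k$. As $c_i\le c_k$, we get
$$kc_k\ge\frac MDG_{k-1},\qquad k=1,\dots,N.$$

Let $y_k^\circ=\varphi(x_k^\circ)$ and $y_{N+1}^\circ=0$. By (\ref{eq:P}),
$$M\ge P(x^\circ)\ge\frac MD\sum_{k=1}^NG_{k-1}(y_k^\circ-y_{k+1}^\circ)=\frac MD\sum_{j=1}^Ng_{(j)}y_{j+1}^\circ.$$
Since $D=\sum_jg_{(j)}z_{(j)}$, this says that $\sum_jg_{(j)}(y_{j+1}^\circ-z_{(j)})\le0$. By the concavity of $f$,
$$s^\circ-x_1^\circ=\sum_{j=1}^Nf(y_{j+1}^\circ)\le\sum_{j=1}^N\Big(f(z_{(j)})+g_{(j)}(y_{j+1}^\circ-z_{(j)})\Big)\le\sum_{j=1}^N(x_j+\delta).$$
This is (\ref{eq:main}).
\end{proof}

\begin{remark}
For $\varphi(x)=x^\alpha$ we have $d_j=w_j/\alpha$. With $\delta=0$, the right-hand side of (\ref{eq:budget}) is then the rule sketched in the introduction: $Mp_{ij}/D$ is the part of the proportional share of $j$ that goes to $i$. The two corrections in (\ref{eq:serial}) are the omission of the agent's own data and the shift by $\delta$. The first makes his wage independent of his action. The second keeps the wage from dropping as soon as he overtakes those who are tied with him.
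\end{remark}

\begin{remark}
For a wide class of rules the loss of $x_1^\circ$ cannot be avoided. Let $\varphi(x)=x^\alpha$, and fix a rule with rewards in $[0,M]$. Assume that the reward of agent $1$ converges as $x_1\to\infty$, uniformly for $x_{-1}$ in bounded sets. This is true of the serial and the proportional schemes. For each $\eta>0$ there is then a $t$ such that agent $1$ gains at most $\eta$ in reward by going beyond $t$, whenever $x_j\le f(M/c_j)$ for $j\ge2$. So $x_1^\alpha\le t^\alpha+\eta/c_1$ in any pure equilibrium. As $c_1\to0$ with the other coefficients fixed, the total output is $o(X)$, whereas $s^\circ\ge X\ge x_1^\circ$. Hence no such rule guarantees (\ref{eq:main}) with a coefficient less than $1$ in front of $x_1^\circ$.
\end{remark}

Next we allow mixed strategies and private information. Let $c_1,\dots,c_N$ be independent random variables, no longer ordered, with values in $[\underline c,\overline c]\subset(0,\infty)$, and put $X=f(M/\underline c)$. An \emph{equilibrium} of the serial scheme consists of random outputs $\xi_i$ such that the pairs $(c_i,\xi_i)$ are independent and $\xi_i$ almost surely maximizes
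$$t\mapsto\E\Psi_i(t,\xi_{-i})-c_i\varphi(t).$$
For constant $c_i$ this is a mixed Nash equilibrium. In general an equilibrium exists by \cite{MW}, since the types are independent, the outputs may be restricted to $[0,X]$, and the payoffs are continuous on a compact set.

For i.i.d.\ coefficients, let $s^B$ be the supremum of the expected total output over all Bayesian incentive compatible and interim individually rational direct mechanisms, with type space $[\underline c,\overline c]$, whose rewards are non-negative and sum to at most $M$. These mechanisms may be asymmetric and randomized, and may use the distribution of the $c_i$.

\begin{theorem}\label{th:2}
Let $\xi$ be an equilibrium of the serial scheme.
\begin{itemize}
\item[(a)] If the $c_i$ are constants and $\underline c=\min_ic_i$, then $\E\sum_i\xi_i\ge s^\circ-4X-(N+1)\delta$.
\item[(b)] If the $c_i$ are i.i.d.\ with values in $[\underline c,\overline c]$, then $\E\sum_i\xi_i\ge s^B-4X-(N+1)\delta$.
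\end{itemize}
\end{theorem}

\begin{proof}
For $0\le v\le N$ put $c(v)=\min\{c\ge\underline c:\sum_i\PP(c_i\le c)\ge v\}$. Let $y^\circ:(0,\infty)\to[0,\varphi(X)]$ be non-increasing and vanish beyond $N$, and let $\kappa(u)$ be the length of the interval $\{v:y^\circ(v)>u\}$. We first show that
\begin{equation}\label{eq:claim}
\int_0^\infty\kappa(u)c(\kappa(u))\,du\le M\quad\Longrightarrow\quad\E\sum_i\xi_i\ge\int_0^Nf(y^\circ(v))\,dv-4X-(N+1)\delta.
\end{equation}

(i) \emph{Expected wages}. The quantities $z_j,g_j,d_j$ are now random. Put $\nu(u)=\sum_j\PP(z_j>u)$. Let $z(v)$, $0<v<N$, be the non-increasing function that carries Lebesgue measure to the sum of the laws of the $z_j$. Define
$$g(v)=f'(z(v)),\qquad G(v)=\int_0^{\max\{v,0\}}g(r)\,dr,\qquad\Delta=X+\delta+\int_0^Ng(v)z(v)\,dv.$$
The last integral is $\E D$. Since $g$ is non-decreasing, $G$ is convex on $(-\infty,N]$.

By the convexity of $\varphi$ we have $d_j\le w_j\le X+\delta$. In the term of $\tau_i(u)$ containing $g_j$, condition on $z_j$ and apply Jensen's inequality to the convex function $(a,b)\mapsto1/(ab)$, $a,b>0$. This gives
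\begin{equation}\label{eq:Ewage}
\E\tau_i(u)\ge\frac M{\Delta\,(\nu(u)+2)}\sum_{j\ne i}\E\big(g_jI\{z_j>u\}\big)\ge\frac M\Delta\,\frac{G(\nu(u)-1)}{\nu(u)+2}.
\end{equation}
For the second inequality, note that the sum is the integral of $f'$ with respect to a measure of mass at least $\nu(u)-1$, dominated by the sum of the laws of the $z_j$. Such an integral is at least $G(\nu(u)-1)$.

(ii) \emph{Equilibrium conditions}. Fix $v\in(0,N]$. Let $t_0$ be the largest number such that, for every $j$, we have $\xi_j\ge t_0$ almost surely on $\{c_j\le c(v)\}$. There are an agent $i$ and a type $c\le c(v)$ for whom some $t<t_0+\delta$ is a best response. Then $\nu(\varphi(t))\ge\sum_j\PP(c_j\le c(v))\ge v$. The wages are bounded and right-continuous, so the condition on the right derivative reads $\E\tau_i(\varphi(t))\le c$.

The convex function $r\mapsto G(r-1)$ vanishes at $r=-2$. Hence $G(r-1)/(r+2)$ is non-decreasing for $r>-2$. Comparing its values at $\nu(\varphi(t))$ and at $v-2$, we obtain from (\ref{eq:Ewage})
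\begin{equation}\label{eq:vc}
vc(v)\ge\frac M\Delta G(v-3),\qquad0\le v\le N.
\end{equation}

(iii) \emph{Output}. By the hypothesis in (\ref{eq:claim}), the bound (\ref{eq:vc}) and Fubini's theorem,
$$\Delta\ge\int_0^\infty G(\kappa(u)-3)\,du=\int_0^Ng(v)y^\circ(v+3)\,dv.$$
Thus $\int_0^Ng(v)(y^\circ(v+3)-z(v))\,dv\le X+\delta$. By the concavity of $f$,
$$\int_0^Nf(y^\circ(v+3))\,dv\le\int_0^Nf(z(v))\,dv+X+\delta=\E\sum_i\xi_i+X+(N+1)\delta.$$
The left-hand side is at least $\int_0^Nf(y^\circ(v))\,dv-3X$. This proves (\ref{eq:claim}).

(iv) \emph{The two benchmarks}. For (a) take $y^\circ(v)=\varphi(x^\circ_{\lceil v\rceil})$ on $(0,N]$. The two integrals in (\ref{eq:claim}) are $P(x^\circ)$ and $s^\circ$.

For (b) take any admissible mechanism. Let $y(c)$ and $p(c)$ be the expected effort and reward of an agent of type $c$, averaged over the $N$ agents. By incentive compatibility and individual rationality \cite{Mye}, the function $y$ is non-increasing and
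$$M\ge p(c)\ge cy(c)+\int_c^{\overline c}y(r)\,dr=\int_0^{y(c)}\theta(u)\,du,\qquad\theta(u)=\sup\{r:y(r)>u\}.$$
In particular, $y\le\varphi(X)$. Put $y^\circ(v)=y(c(v))$ on $(0,N]$. Then $\kappa(u)=N\PP(y(c_1)>u)$. Whenever this is positive, it is at most $N\PP(c_1\le\theta(u))$, so $c(\kappa(u))\le\theta(u)$. Hence
$$\int_0^\infty\kappa(u)c(\kappa(u))\,du\le N\E p(c_1)\le M.$$
By Jensen's inequality the expected output of the mechanism is at most $N\E f(y(c_1))=\int_0^Nf(y^\circ(v))\,dv$. Now (b) follows from (\ref{eq:claim}).
\end{proof}

We return to constant coefficients. The contest (\ref{eq:tailor}) yields $s^\circ$. Other contests can exploit competition and randomized play, but the next theorem shows that little is gained in this way.

\begin{theorem}\label{th:3}
For any $L\ge1$ and $\varepsilon>0$ there is a constant $C=C(L,\varepsilon)$ with the following property. If $x\varphi'(x)\le L\varphi(x)$ on $(0,X]$, then every mixed Nash equilibrium $\xi$ of every symmetric monotone contest satisfies
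$$\E\sum_{i=1}^N\xi_i\le(1+\varepsilon)s^\circ+CX.$$
\end{theorem}

\begin{proof}
We extract from the equilibrium a tariff to which the agents respond almost optimally, and then correct it. Fix $\eta,q\in(0,1)$ and $K\ge1$. Let $U_i\ge0$ be the equilibrium payoff of agent $i$. No output gives him more than $U_i$ in expectation, and $\xi_i$ almost surely gives exactly $U_i$.

(i) \emph{An approximate tariff}. For $b=0,1,\dots$ put $t_b=Xq^b$, $J_b=(t_{b+1},t_b]$ and
$$p_{ib}=\PP(\xi_i\in J_b),\quad n_b=\sum_iI\{\xi_i\in J_b\},\quad\nu_b=\E n_b,\quad Z_b=\sum_i\Phi_i(\xi)I\{\xi_i\in J_b\}.$$
Note that $\sum_bZ_b\le M$. The set $\mathscr G=\{b:\nu_b\ge Kq^{-b/2}\}$ is finite, and
\begin{equation}\label{eq:sparse}
\E\sum_i\xi_i\le\sum_b\nu_bt_b\le\sum_{b\in\mathscr G}\nu_bt_b+\frac{KX}{1-q^{1/2}}.
\end{equation}
For $b\in\mathscr G$ define
$$T_b=\min\Big\{\E\frac{Z_b}{n_b+1},\ \frac{\E Z_b}{\nu_b}\Big\},\qquad r_{ib}=U_i+c_i\varphi(t_b)-T_b.$$
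By (\ref{eq:imitate}), any agent who produces $t_b$ gets an expected reward of at least $T_b$. So $r_{ib}\ge0$. By independence the variance of $n_b$ is at most $\nu_b$. Since $\nu_b\ge1$,
$$\E Z_b-\nu_b\E\frac{Z_b}{n_b+1}=\E\Big(Z_b\frac{n_b+1-\nu_b}{n_b+1}\Big)\le\frac M{\nu_b}\E(n_b+1-\nu_b)^+\le\frac{2M}{\sqrt{\nu_b}}.$$
Therefore $0\le\E Z_b-\nu_bT_b\le2M/\sqrt{\nu_b}$.

The elasticity bound gives $\varphi\ge q^L\varphi(t_b)$ on $J_b$, whence
$$\E Z_b=\sum_i\E\big((U_i+c_i\varphi(\xi_i))I\{\xi_i\in J_b\}\big)\ge q^L\sum_ip_{ib}(U_i+c_i\varphi(t_b)).$$
It follows that
\begin{equation}\label{eq:regret}
\sum_{b\in\mathscr G}\sum_ip_{ib}r_{ib}\le\sum_{b\in\mathscr G}(q^{-L}\E Z_b-\nu_bT_b)\le\rho M,\qquad\rho=q^{-L}-1+\frac2{\sqrt K(1-q^{1/4})}.
\end{equation}

(ii) \emph{An exact tariff}. We use the profit-sharing device of \cite{MP}. Let $\lambda>0$ be a supergradient of $s^\circ(\cdot)$ at $M$:
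\begin{equation}\label{eq:super}
s^\circ(M')-\lambda M'\le s^\circ-\lambda M,\qquad M'\ge0.
\end{equation}
Taking $M'=0$ shows that $\lambda M\le s^\circ$. Put $\pi_b=t_b-\lambda T_b$. Consider the tariff that pays $T_b+\eta\pi_b/\lambda$ for the output $t_b$, whenever $b\in\mathscr G$ and $\pi_b>0$, and pays nothing otherwise.

Under this tariff agent $i$ chooses either $0$ or one of these $t_b$. Put $\pi^i=0$ or $\pi^i=\pi_b$ accordingly. His payoff is at most $U_i+\eta\pi^i/\lambda$, while an offer $b$ would give him $U_i-r_{ib}+\eta\pi_b/\lambda$. Hence
$$\pi^i\ge\pi_b-\lambda r_{ib}/\eta,\qquad b\in\mathscr G,$$
the inequality being trivial if $\pi_b\le0$. Multiply by $p_{ib}$ and sum. Since $\pi^i\ge0$, $\sum_bp_{ib}\le1$ and $\sum_{b\in\mathscr G}\nu_bT_b\le M$, the bound (\ref{eq:regret}) gives
$$\sum_i\pi^i\ge\sum_{b\in\mathscr G}\nu_bt_b-\lambda M-\lambda M\rho/\eta.$$
On the other hand, the total output under this tariff minus $\lambda$ times the total reward equals $(1-\eta)\sum_i\pi^i$. By (\ref{eq:super}) this is at most $s^\circ-\lambda M$. Together with (\ref{eq:sparse}) we obtain
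$$\E\sum_i\xi_i\le\Big(\frac1{1-\eta}+\frac\rho\eta\Big)s^\circ+\frac{KX}{1-q^{1/2}}.$$
It remains to choose $\eta$ small, then $q$ close to $1$, and then $K$ large. These choices depend only on $L$ and $\varepsilon$.
\end{proof}

\begin{remark}
Some restriction on the contests is necessary. The normative rewards of \cite{RU} satisfy (C2) and (C3), and yield an output arbitrarily close to $s^*$. The serial scheme is symmetric, but it is not itself a monotone contest. For $N=2$ it pays $\frac M2\min\{\varphi(x_i)/z_j,1\}$, $j\ne i$, and the total reward is not monotone.
\end{remark}

\section{The prices of anarchy for many small producers}\label{sec:4}

Let $N\to\infty$ with $M$ and $\varphi$ fixed. The coefficients and $\delta$ may depend on $N$. We say that the agents are \emph{small} if $X/s^\circ\to0$. This is so, for example, if $\varphi'(0)=0$ and the $c_i$ stay in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$, because equal outputs give $s^\circ\ge Nf(M/(N\overline c))\to\infty$. The same lower bound holds for $s^B$. So in this case, with $\delta=1/N$, Theorem \ref{th:2}(b) shows that the serial scheme is asymptotically optimal among all Bayesian mechanisms.

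For constant coefficients, let $\tilde s$ be the infimum of the expected output over the mixed equilibria of the serial scheme. Let $s^c$ be the supremum of the expected output over all contests and all their mixed equilibria. Consider the prices of anarchy
$$\mathscr B_N=s^\circ/\tilde s,\qquad\mathscr B_N'=s^c/\tilde s.$$

\begin{theorem}\label{th:4}
Assume that the agents are small and $N\delta/s^\circ\to0$. Then $\limsup\mathscr B_N\le1$. If in addition $x\varphi'(x)/\varphi(x)$ is bounded, then $s^c\sim s^\circ$ and $\limsup\mathscr B_N'\le1$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{th:2}(a). By (\ref{eq:tailor}) and Theorem \ref{th:3}, we have $s^\circ\le s^c\le(1+\varepsilon)s^\circ+C(L,\varepsilon)X$ for every $\varepsilon>0$. This gives the rest.
\end{proof}

If the agents are small and $c_1$ stays bounded, then $s^\circ\to\infty$, so one can simply take $\delta=1/N$.

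From now on the costs are $c_ix^\alpha$, $\alpha>1$. Define the \emph{size} $a_i$ of agent $i$ as his output at the unit piece rate, and put
$$a_i=(\alpha c_i)^{-1/(\alpha-1)},\qquad A=\sum_{i=1}^Na_i,\qquad Q=\frac A{\max_ia_i},\qquad n(t)=\#\{i:a_i\ge t\}.$$
It is shown in the proof of \cite[Theorem 2]{RU} that
\begin{equation}\label{eq:RU}
\hat s=M^{1/\alpha}A^{(\alpha-1)/\alpha},\qquad s^*=\alpha^{1/\alpha}\hat s,\qquad(1-1/Q)^{1/\alpha}\hat s\le\overline s\le\hat s.
\end{equation}
Since $\hat s\le s^\circ\le s^*=XQ^{(\alpha-1)/\alpha}$, the agents are small exactly when $Q\to\infty$. This is the hypothesis of that theorem.

Zipf's law says that $n(t)$ is proportional to $1/t$, that is, $\theta n(\theta t)=n(t)$ for all $\theta>0$. The role of Pareto distributions in making constant mark-ups optimal is well known, see \cite{BHM}. The next theorem gives the exact condition for finite populations under which neither a tariff nor a contest asymptotically improves on the proportional scheme.

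\begin{theorem}\label{th:5}
Assume that the costs are $c_ix^\alpha$, $\alpha>1$, and $Q\to\infty$. Then $\overline s\sim s^\circ$, or equivalently $\overline s\sim s^c$, if and only if
\begin{equation}\label{eq:Zipf}
\lim_{N\to\infty}\frac1A\int_0^\infty|\theta n(\theta t)-n(t)|\,dt=0\qquad\text{for every }\theta>0.
\end{equation}
\end{theorem}

\begin{proof}
We have $s^c\sim s^\circ$ by Theorem \ref{th:4} and $\overline s\sim\hat s$ by (\ref{eq:RU}). So we must decide when $R:=(s^\circ/\hat s)^{\alpha/(\alpha-1)}\ge1$ tends to $1$.

(i) \emph{A formula for $R$}. We follow the demand profile method \cite{Wil}. By homogeneity $s^\circ(M')=\sigma M'^{1/\alpha}$ for some $\sigma$, and $\sigma^{\alpha/(\alpha-1)}=RA$ by (\ref{eq:RU}). Using (\ref{eq:P}) and maximizing over non-increasing vectors $x$, we get
$$(\alpha-1)RA=\max_{M'\ge0}\big(\alpha s^\circ(M')-M'\big)=\max_x\int_0^\infty\alpha k(t)\big(1-c_{k(t)}t^{\alpha-1}\big)\,dt.$$
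Since $kc_k$ is strictly increasing, a pointwise maximizer $k(t)\in\{0,\dots,N\}$ of the integrand is non-increasing in $t$. It also vanishes for large $t$. So it corresponds to an admissible $x$, and we may maximize under the integral. Moreover,
$$\max_{0\le k\le N}\alpha k(1-c_kt^{\alpha-1})=\sup_{\theta>0}\,(\alpha-\theta^{1-\alpha})\,n(\theta t).$$
Indeed, $\alpha c_kt^{\alpha-1}=(a_k/t)^{1-\alpha}$ and both sides are non-negative. Taking $\theta=a_k/t$ for a positive term on the left gives ``$\le$'', and taking $k=n(\theta t)$ gives ``$\ge$''. Thus
\begin{equation}\label{eq:R}
R=\frac1A\int_0^\infty\sup_{\theta>0}h(\theta)n_\theta(t)\,dt,\qquad n_\theta(t)=\theta n(\theta t),\qquad h(\theta)=\frac{\alpha\theta^{-1}-\theta^{-\alpha}}{\alpha-1}.
\end{equation}
Here $h\le h(1)=1$, $h'(1)=0$, and $h(\theta)\le0$ for $\theta\le\theta_0:=\alpha^{-1/(\alpha-1)}$. Write $\|\cdot\|$ for the norm of $L^1(0,\infty)$. Then $\|n_\theta\|=A$ for all $\theta$.

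(ii) \emph{Necessity}. The integrand in (\ref{eq:R}) is at least $\max\{n,h(\theta)n_\theta\}$. Hence $\|(h(\theta)n_\theta-n)^+\|\le(R-1)A$, and
$$\|n_\theta-n\|=2\|(n_\theta-n)^+\|\le2(R-h(\theta))A.$$
The maps $n\mapsto n_\theta$ form a group of isometries of $L^1$. So for every integer $m\ge1$
$$\|n_\theta-n\|/A\le m\|n_{\theta^{1/m}}-n\|/A\le2m(R-1)+2m\big(1-h(\theta^{1/m})\big).$$
The last term is $O(1/m)$, since $h'(1)=0$. If $R\to1$, then letting $N\to\infty$ and afterwards $m\to\infty$ gives (\ref{eq:Zipf}).

(iii) \emph{Sufficiency}. Fix $q>1$ and an integer $m\ge1$, and put $\theta_l=\theta_0q^l$. For $\theta\in[\theta_l,\theta_{l+1}]$ we have $h(\theta)n_\theta\le qn_{\theta_l}$. For $\theta\ge\theta_m$ we have $h(\theta)n_\theta(t)\le\frac\alpha{\alpha-1}n(\theta_mt)$. By (\ref{eq:R}),
$$R\le q+q\sum_{l=0}^{m-1}\frac{\|n_{\theta_l}-n\|}A+\frac\alpha{(\alpha-1)\theta_m}.$$
Under (\ref{eq:Zipf}), let $N\to\infty$, then $m\to\infty$, and then $q\to1$. We get $R\to1$.
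\end{proof}

\begin{remark}
Since $n(t)=N$ for $t\le a_N$, we have $\|n_2-n\|/A\ge a_N/(2a_1)$. If $c_N/c_1$ stays bounded, then (\ref{eq:Zipf}) fails along every subsequence. In this case $\liminf\tilde s/\overline s>1$, provided that $N\delta/s^\circ\to0$.

The gain is easily computed when $\gamma_k=kc_k-(k-1)c_{k-1}$ is non-decreasing. Since $P(x)=\sum_k\gamma_kx_k^\alpha$, H\"older's inequality then gives
$$s^\circ=M^{1/\alpha}\Big(\sum_{k=1}^N\gamma_k^{-1/(\alpha-1)}\Big)^{(\alpha-1)/\alpha}.$$
For $c_i=i^p$, $0\le p\le\alpha-1$, we find that $s^\circ/\overline s\to(\alpha/(1+p))^{1/\alpha}$. At $p=0$ the serial scheme recovers the whole loss found in \cite{RU}. The value $p=\alpha-1$ is Zipf's law. For $\alpha=2$ and $c_i=1+i/N$ the limit is $\sqrt{\ln3/\ln2}\approx1.26$.
\end{remark}

Unlike the proportional scheme, the serial scheme uses $\varphi$. Our last result shows that, for power costs, underestimating the exponent does not make it asymptotically worse than the proportional scheme.

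\begin{theorem}\label{th:6}
Assume that the costs are $c_ix^\alpha$, while the rewards (\ref{eq:serial}) are computed with $\varphi(x)=x^\beta$, $1<\beta\le\alpha$. Then a pure Nash equilibrium exists, and every such equilibrium $x$ satisfies
$$\sum_{i=1}^Nx_i\ge\Big(\frac r{r+1}\Big)^{1/\alpha}\Big(1-\frac rQ\Big)^{(\alpha-1)/\alpha}\hat s-N\delta$$
for all integers $1\le r<Q$. In particular, $\liminf\sum_ix_i/\overline s\ge1$ if $Q\to\infty$ and $N\delta/\hat s\to0$.
\end{theorem}

\begin{proof}
The cost $c_iy^{\alpha/\beta}$ is convex in $y=x^\beta$, so existence follows as in Theorem \ref{th:1}. Given an equilibrium, renumber the agents so that $w_1\ge\dots\ge w_N$, and put
$$S=\sum_{k=1}^Nw_k,\qquad m_k=\Big(\frac\beta k\sum_{j=1}^kw_j^{1-\beta}\Big)^{1/(1-\beta)}.$$
Knopp's version of Hardy's inequality \cite{Kno} states that, for $p<0$ and positive $w_j$,
$$\sum_k\Big(\frac1k\sum_{j\le k}w_j^p\Big)^{1/p}\le(1-p)^{-1/p}\sum_kw_k.$$
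For $p=1-\beta$ it gives $\sum_km_k\le S$.

Now $g_j=w_j^{1-\beta}/\beta$ and $D=S/\beta$. By (\ref{eq:wage}) and the condition on the right derivative, for $k\ge2$,
$$\frac M{\beta S}\,\frac{k-1}k\,m_{k-1}^{1-\beta}\le\tau_k(x_k^\beta)\le\frac\alpha\beta c_kw_k^{\alpha-\beta}.$$
Hence, for $k>r$,
$$a_k\le\Big(\frac{r+1}r\,\frac SM\Big)^{1/(\alpha-1)}m_{k-1}^{(\beta-1)/(\alpha-1)}\,w_k^{(\alpha-\beta)/(\alpha-1)}.$$
Sum over $k>r$ and apply H\"older's inequality. Each of the $r$ omitted sizes is at most $A/Q$, so
$$A\Big(1-\frac rQ\Big)\le\Big(\frac{r+1}r\,\frac SM\Big)^{1/(\alpha-1)}S.$$
By (\ref{eq:RU}) this is the required bound. For the last assertion take $r=\lfloor\sqrt Q\rfloor$.
\end{proof}

\begin{remark}
Our guarantees concern exact equilibria. These need not be strict, since the payoffs in Theorem \ref{th:1} are piecewise linear in effort, and we have not claimed that they are unique. For the proportional scheme, \cite{RU} points to no-regret learning as a route to equilibrium. We do not know whether no-regret play in the serial scheme satisfies a bound like (\ref{eq:main}).
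\end{remark}

\end{document}
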